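\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbf E}
\newcommand{\Pb}{\mathbf P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cB}{\mathcal B}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Eigenvalue distribution of block $\alpha$-circulant sequences:\\
a Szeg\H{o}-type theorem for almost every banded symbol}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given an integer $\alpha\ge2$, a block $\alpha$-circulant of order $n$ is a matrix whose $p\times p$ block in position $(r,s)$ depends only on $r-\alpha s$ modulo $n$. We determine the asymptotic distribution of its eigenvalues when the blocks are the coefficients of a trigonometric polynomial $f$, for Lebesgue almost every $f$ of any given size $p\ge2$ and degree $d\ge1$, with real or complex coefficients. As $n$ runs through all integers coprime to $\alpha$, the eigenvalues equidistribute on $p$ distinct concentric circles. The logarithms of the radii are the Lyapunov exponents of $f$ over the map $x\mapsto\alpha x$. For other $n$ there is, in addition, an explicit atom at zero. A $2\times2$ example shows that ``almost every'' cannot be replaced by ``every''. The method also gives the Furstenberg--Kesten law along any prescribed orbit of polynomially small discrepancy, again for almost every $f$.
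\end{abstract}

\noindent{\bf AMS SC:} 15A18, 15B05, 37H15, 31C10.

\section{Introduction}

Fix integers $\alpha\ge2$, $p\ge2$, $d\ge1$, and let
\[
f(x)=\sum_{|j|\le d}a_je^{2\pi ijx},\qquad a_j\in\C^{p\times p}.
\]
The block $\alpha$-circulant $C_{n,\alpha}(f)$ is the $pn\times pn$ matrix whose block $(r,s)$, $0\le r,s<n$, is the sum of the $a_j$ with $j\equiv r-\alpha s\pmod n$. For $n=5$, $\alpha=2$, $d=1$ it is
\[
C_{5,2}(f)=\begin{bmatrix}
a_0&0&a_1&a_{-1}&0\\
a_1&a_{-1}&0&a_0&0\\
0&a_0&0&a_1&a_{-1}\\
0&a_1&a_{-1}&0&a_0\\
a_{-1}&0&a_0&0&a_1
\end{bmatrix}.
\]
This pattern occurs in vector subdivision schemes and in multigrid prolongations with periodic boundary conditions. Ngondiep, Serra-Capizzano and Sesana \cite{NSS} computed the singular values of $\alpha$-circulants, found the singular value distribution of $\alpha$-Toeplitz sequences, and left the eigenvalues as an open problem.

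Here we solve the eigenvalue distribution problem for $\{C_{n,\alpha}(f)\}$, for almost every $f$ (Theorem \ref{main}). For $n$ coprime to $\alpha$ the limit is uniform on $p$ distinct circles. Their radii are the growth rates of the singular values of the noncommutative products
\begin{equation}\label{prod}
f_\ell(x)=f(x)f(\alpha x)\cdots f(\alpha^{\ell-1}x).
\end{equation}
The product of the $p$ radii is Szeg\H{o}'s geometric mean $\exp\int_0^1\log|\det f|$.

For fixed $n$, the reduction of the eigenvalue problem to the orbits of multiplication by $\alpha$ modulo $n$ is classical; see \cite{AB,SS} and, for blocks, \cite{Tr}. Limit laws for scalar $\alpha$-circulants with independent random entries were obtained in \cite{BMS}, and clustering at zero for $\alpha$-Toeplitz structures is studied in \cite{SS,Ng}. For a continuous scalar symbol without zeros, $\log|f_\ell|$ is an ergodic sum and the problem is elementary.

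For blocks there is a real obstruction. One orbit modulo $n$ may have length comparable to $n$, while equidistribution of the grid $j/n$ controls only about $\log n$ consecutive factors in \eqref{prod}. This gives upper bounds for the growth. It gives no lower bound, because a single near-cancellation between two long stretches can destroy all the growth. Section \ref{sec:example} shows that the growth is indeed lost for some symbols.

The closest earlier results come from dynamics. Kalinin \cite{Ka} proved that Lyapunov exponents are approximated along \emph{some} sequence of periodic orbits; see also \cite{BLR}. Deroin and Dujardin \cite{DD} proved convergence in the mean, over a holomorphic family of representations in $PSL_2(\C)$, along \emph{random} sequences of words. For real Schr\"odinger cocycles, convergence in the mean over the energy follows from the Thouless formula \cite{CS}, which rests on self-adjointness. In our problem the orbits are imposed by arithmetic, $p$ is arbitrary, and there is no self-adjoint operator.

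We obtain the lower bound by continuation in the space of symbols. Cancellation is impossible near certain diagonal symbols, and we transport this information along chains of small complex discs. With $m\approx(\log n)^{1/7}$, the errors have size $e^{-cm}$, each disc costs a power of $m$, and about $\sqrt m\log m$ discs suffice. The self-improvement at each step is inspired by Gonchar's uniqueness theorem for functions with fast rational approximation \cite{Go}. The joint use of large deviations, local formulas for long products and Cartan's estimate goes back to Goldstein and Schlag \cite{GS}.

Section \ref{sec:tools} contains the definitions and the main statement. Section \ref{sec:gap} describes the region of symbols through which the continuation passes. Section \ref{sec:eig} carries out the continuation and proves the main theorem. Section \ref{sec:example} exhibits exceptional symbols, Section \ref{sec:gen} treats nonperiodic orbits, and Section \ref{sec:fin} lists what remains open.

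\section{General definitions and tools}\label{sec:tools}

Let $\T=\R/\Z$. The symbols of size $p$ and degree at most $d$ form a space $\cP\simeq\C^\nu$, $\nu=(2d+1)p^2$. Those with real coefficients form $\cP_\R\simeq\R^\nu$. A property holds for \emph{almost every symbol} if it holds Lebesgue almost everywhere in $\cP$ and also Lebesgue almost everywhere in $\cP_\R$. Let $\cP^*$ be the open set where $\det f(x)\ne0$ for all $x\in\T$.

We write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, $\spr$ for the spectral radius, and $\av_B$ for the mean over a set $B$. For a disc or polydisc $B$, the concentric dilate by a factor $t$ is $tB$. Positive constants $c,C$ may change from line to line.

For $f\in\cP^*$ and $0\le k\le p$ put
\[
\varphi^k_\ell(x)=\log\|\wedge^kf_\ell(x)\|=\sum_{j\le k}\log\sigma_j(f_\ell(x)),
\qquad L_k(f)=\lim_{\ell\to\infty}\frac1\ell\int_\T\varphi^k_\ell .
\]
By the Furstenberg--Kesten theorem, $\varphi^k_\ell(x)/\ell\to L_k(f)$ for almost every $x$. The \emph{Lyapunov exponents} are $\chi_k=L_k-L_{k-1}$. Each $L_k$ is plurisubharmonic on $\cP^*$, since the limit is decreasing along $\ell=2^j$.

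\begin{theorem}\label{main}
Let $\alpha\ge2$, $p\ge2$, $d\ge1$, and let $n'$ be the largest divisor of $n$ coprime to $\alpha$. Almost every symbol $f$ belongs to $\cP^*$, has $\chi_1>\dots>\chi_p$, and satisfies
\begin{equation}\label{law}
\frac1{pn}\sum_{j=1}^{pn}F\bigl(\lambda_j(C_{n,\alpha}(f))\bigr)
=\Bigl(1-\frac{n'}n\Bigr)F(0)
+\frac{n'}{pn}\sum_{k=1}^p\int_0^1F\bigl(e^{\chi_k+2\pi it}\bigr)\,dt+o(1)
\end{equation}
for every continuous $F:\C\to\C$, as $n\to\infty$ through all positive integers.
\end{theorem}

\subsection{Reduction to periodic orbits}

\begin{lemma}\label{cycles}
The eigenvalues of $C_{n,\alpha}(f)$ are those of $C_{n',\alpha}(f)$ together with $p(n-n')$ zeros. If $n=n'$, then
\[
\det(\lambda I-C_{n,\alpha}(f))=\prod_O\det\bigl(\lambda^{|O|}I-f_{|O|}(x_O)\bigr),
\]
where $O$ runs over the cycles of $x\mapsto\alpha x$ on $\frac1n\Z/\Z$ and $x_O\in O$.
\end{lemma}

\begin{proof}
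Identify $(v_s)_{s=0}^{n-1}$ with the function $v(x)=\sum_sv_se^{2\pi isx}$ on $\frac1n\Z/\Z$. The matrix becomes the operator $v(x)\mapsto f(x)v(\alpha x)$. The periodic points form $\frac1{n'}\Z/\Z$, and every orbit reaches them. So the operator is nilpotent on the invariant subspace of functions vanishing at these points, and the quotient is the operator of order $n'$. On each cycle it is block cyclic, with the stated characteristic polynomial.
\end{proof}

\subsection{Three standard estimates}

\emph{Cartan's estimate.} Let $h\le0$ be subharmonic in $|z|<4$, with $h(z_0)\ge-a$ for some $|z_0|\le1$ and $a>0$. For $H\ge1$, the set $\{|z|<2:\ h(z)<-Ha\}$ is covered by discs whose radii sum to at most $Ce^{-cH}$, with absolute constants. This is the estimate for potentials in \cite[Lecture 11]{Le}, combined with the Riesz decomposition and Harnack's inequality. It bounds both the area of the set and the length of its intersection with $\R$.

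\emph{Kesten's lemma} \cite{Ke}. If the partial sums of an integrable stationary sequence tend to $+\infty$ almost surely, then its mean is positive.

\emph{Bounded differences} \cite{Mc}. If $Y$ is a function of independent variables, and changing the $j$-th variable changes $Y$ by at most $c_j$, then $Y$ deviates from its mean by more than $t$ with probability at most $2\exp(-2t^2/\sum c_j^2)$.

\section{Singular values of products of the symbol}\label{sec:gap}

The separation of the singular values of \eqref{prod} is measured by
\[
\Gamma_\ell(x)=\min_{1\le k<p}\log\frac{\sigma_k(f_\ell(x))}{\sigma_{k+1}(f_\ell(x))}
=\min_{1\le k<p}\bigl(2\varphi^k_\ell-\varphi^{k-1}_\ell-\varphi^{k+1}_\ell\bigr)(x).
\]

\begin{definition}
{\rm The open set $\cG\subset\cP^*$ consists of the symbols having a neighbourhood on which, for some fixed $\gamma,c,C>0$, the set $\{x\in\T:\Gamma_\ell(x)<\gamma\ell\}$ has measure at most $Ce^{-c\ell}$ for every $\ell$.}
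\end{definition}

\begin{proposition}\label{region}
Almost every symbol belongs to $\cG$. Every connected component of $\cG$ contains a nonempty open set of symbols for which
\begin{equation}\label{seed}
\Gamma_\ell(x)\ge\ell\log2\qquad\text{for all $x$ and $\ell$.}
\end{equation}
For these symbols the same bound holds for products $f(x_1)\cdots f(x_\ell)$ at arbitrary points.
\end{proposition}

\subsection{A criterion for separation}

Let $\mu_1,\dots,\mu_p$ be the eigenvalues of $f(0)$, and put $\mu_I=\prod_{j\in I}\mu_j$. Let $\mathcal U\subset\cP$ be the set where the $\mu_j$ are distinct and nonzero, and $\alpha^l\mu_j\ne\mu_{j'}$ for all $l\ge1$ and all $j,j'$. It is open and connected, being the complement of a proper analytic subset of $\{\det f(0)\ne0\}$. For $f\in\mathcal U$ the equation
\begin{equation}\label{poincare}
f(0)Z(\alpha x)=Z(x)f(x),\qquad Z(0)=I,
\end{equation}
has a unique entire solution, holomorphic in $f$. Indeed, the Taylor coefficients are found recursively by inverting $M\mapsto\alpha^lf(0)M-Mf(0)$, $l\ge1$. These inverses are bounded in $l$, locally uniformly in $f$. Hence the series converges near $0$, and \eqref{poincare} extends it to $\C$. If also $f\in\cP^*$, then \eqref{poincare} shows that $Z(x)$ is invertible for real $x$.

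The next criterion is of the pinching and twisting type \cite{BV}. The proof adapts the martingale method of Guivarc'h and Raugi \cite{GR}, with analyticity in place of the bunching hypothesis of \cite{BV}.

\begin{lemma}\label{criterion}
A symbol $f\in\cP^*$ belongs to $\cG$ if the following conditions hold.
\begin{itemize}
\item[\rm(i)] For $I\ne J$ with $|I|=|J|$, no positive integer power of $\mu_I/\mu_J$ lies in $\alpha^\Z$. In particular, $f\in\mathcal U$.
\item[\rm(ii)] In an eigenbasis of $f(0)$, all minors of $Z(1)$ are nonzero.
\item[\rm(iii)] For some $r\ge1$ and $x_*\in[0,1)$ with $\alpha^rx_*\equiv x_*\pmod1$, the eigenvalues of $f_r(x_*)$ have distinct moduli.
\end{itemize}
\end{lemma}

\begin{proof}
We may take $f(0)$ diagonal. Fix $1\le k<p$, and let $A=\wedge^kf$ act on $\C^q$, $q=\binom pk$. For a digit $\omega\in\{0,\dots,\alpha-1\}$ put $y_\omega(x)=(x+\omega)/\alpha$. For a word $w=\omega_1\cdots\omega_\ell$ put
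\[
y_w=y_{\omega_1}\circ\dots\circ y_{\omega_\ell},\qquad A_w(x)=\wedge^kf_\ell(y_wx).
\]
Then $A_{w'w}(x)=A_{w'}(y_wx)A_w(x)$. Independent uniform digits define a Markov chain on $[0,1]\times\mathbb P(\C^q)$ with steps $(x,[v])\mapsto(y_\omega x,[A_\omega(x)v])$. At time $\ell$ it is at $(X_\ell,[P_\ell v])$, where $P_\ell=\wedge^kf_\ell(X_\ell)$. The first marginal of any stationary probability measure is Lebesgue measure.

\smallskip
\emph{Step 1: if $\eta$ is stationary and $\xi\not\equiv0$ is a row vector holomorphic near $[0,1]$, then $\eta\{\xi(x)v=0\}=0$.}

Let $\mathcal K$ be the field of functions meromorphic near $[0,1]$. A subspace $W\subset\mathcal K^q$ has fibres $W(x)$ of the same dimension outside a finite set. Write $\eta(W)=\eta\{v\in W(x)\}$. Suppose that some proper subspace has positive mass, and consider the least dimension in which this happens. Distinct subspaces of that dimension have null intersection. So the largest mass among them is attained on a finite nonempty family $\mathcal W$.

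The maps $(R_\omega W)(x)=A_\omega(x)^{-1}W(y_\omega x)$ preserve dimension and are injective, by analytic continuation. Stationarity gives $\eta(W)=\alpha^{-1}\sum_\omega\eta(R_\omega W)$. Hence each $R_\omega$ permutes $\mathcal W$, and some power $R_0^s$ fixes all its members.

Put $\widehat Z=\wedge^kZ$ and $\widehat D=\diag(\mu_I)$. By \eqref{poincare}, in terms of $U=\widehat ZW$ the map $R_\omega$ is
\[
U(x)\longmapsto\widehat Z(x)\widehat Z(x+\omega)^{-1}\widehat D^{-1}U(y_\omega x).
\]
Thus $U(x)=\widehat D^{-s}U(x/\alpha^s)$ for $W\in\mathcal W$. By uniqueness of the reduced echelon basis of $U$, its nonpivot entries satisfy $u_{IJ}(x)=(\mu_I/\mu_J)^su_{IJ}(x/\alpha^s)$ with $I\ne J$. Their Laurent series at $0$ vanish by (i). So every such $U$ is a constant coordinate subspace. Taking $\omega=1$ and $x=0$, we find that $\widehat Z(1)$ maps a nonzero coordinate subspace onto a proper one. This contradicts (ii).

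\smallskip
\emph{Step 2: a limit of rank one.}

Choose a word $u$ of length $r$ with $y_ux_*=x_*$. By (iii), $A_u(x_*)$ has a simple dominant eigenvalue $\lambda$, with eigenvector $v_*$. The powers of $A_u(x_*)/\lambda$ are bounded and converge to a projection onto $\C v_*$. Also $A_u(y_u^jx)=A_u(x_*)+O(\alpha^{-j})$, a summable perturbation. Therefore, locally uniformly on $\C$,
\begin{equation}\label{rankone}
\lambda^{-j}A_{u^j}(x)\longrightarrow v_*\xi_*(x),
\end{equation}
where $\xi_*$ is an entire row vector with $\xi_*(x_*)\ne0$. The identity $\xi_*(x)=\lambda^{-j}\xi_*(y_u^jx)A_{u^j}(x)$ shows that $\xi_*$ has no real zeros. Put $\xi_w=(\xi_*\circ y_w)A_w$.

\smallskip
\emph{Step 3: a continuous harmonic family of measures.}

Let $\mathcal H$ be the Banach space of row vectors holomorphic in $|z|<2$ and continuous on the closure. Let $\|\cdot\|_R$ be the supremum norm on $|z|\le R$. The injective operators $S_\omega\xi=(\xi\circ y_\omega)A_\omega$ satisfy $\|S_\omega\xi\|_3\le C\|\xi\|_2$ and $S_\omega\xi_w=\xi_{w\omega}$. For $\xi_\ell=S_{\omega_\ell}\cdots S_{\omega_1}\xi_*$ we have $\|\xi_\ell(0)\|\ge c^{\ell+1}$. Hence
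\[
\sum_{\ell<N}\log\frac{\|\xi_\ell\|_3}{\|\xi_\ell\|_2}
\le\sum_{\ell<N}\log\frac{C\|\xi_\ell\|_3}{\|\xi_{\ell+1}\|_3}\le C'N .
\]
The terms on the left are nonnegative. The sets $\{\|\xi\|_3\le R\|\xi\|_2\}$ are relatively compact in $\mathbb P(\mathcal H)$, by Montel's theorem. So the Ces\`aro means of the laws of $[\xi_\ell]$ are tight. A limit point $\theta$ is stationary for the $S_\omega$ and is supported in the closure of $\{[\xi_w]\}$.

The function $g(x,[v])=\theta\{\xi:\xi(x)v=0\}$ is upper semicontinuous and equals its average over one step of the chain. The set where it is maximal is therefore compact and invariant, and carries a stationary measure $\eta$. Step 1 and Fubini's theorem give $\int g\,d\eta=0$. Thus $g\equiv0$.

It follows that, for every $x\in[0,1]$, the vectors $\xi_w(x)$ span the row space and the law $\theta_x$ of $[\xi(x)]$ is well defined. This law charges no hyperplane, is weakly continuous in $x$, and satisfies
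\[
\theta_x=\frac1\alpha\sum_\omega\theta_{y_\omega x}\cdot A_\omega(x).
\]
Here the dot denotes the image under right multiplication.

\smallskip
\emph{Step 4: contraction.}

Fix a starting point $(x,[v])$. The measures $M_\ell=\theta_{X_\ell}\cdot P_\ell$ form a martingale, which converges almost surely to a measure $M_\infty$ with mean $\theta_x$. For continuous $h$ and fixed $j$, the expectations of $|M_{\ell+j}(h)-M_\ell(h)|^2$ are summable in $\ell$. Each word of length $j$ has probability $\alpha^{-j}$. So almost surely, for every word $w$,
\[
\theta_{y_wX_\ell}\cdot A_w(X_\ell)P_\ell\longrightarrow M_\infty .
\]
Let $(x',Q)$ be any limit point of $(X_\ell,P_\ell/\|P_\ell\|)$. Since hyperplanes are null,
\[
\theta_{y_wx'}\cdot A_w(x')Q=M_\infty\qquad\text{for every }w.
\]
Choose $w$ with $\xi_w(x')Q\ne0$, replace it by $u^jw$, and let $j\to\infty$. By \eqref{rankone}, $M_\infty$ is a point mass at some $[\zeta]$, $\|\zeta\|=1$. The empty word then shows that $Q$ has rank one and row space $\C\zeta$. The law of $[\zeta]$ is $\theta_x$. Hence, almost surely,
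\begin{equation}\label{contract}
\frac{\sigma_1(P_\ell)}{\sigma_2(P_\ell)}\to\infty,\qquad
\frac{\|P_\ell v\|}{\|P_\ell\|}\to|\zeta v|>0 .
\end{equation}

\smallskip
\emph{Step 5: large deviations.}

Enlarge the state by a direction $[v']\in\mathbb P(\wedge^2\C^q)$. For unit vectors $v,v'$ put
\[
Y_\ell=\log\frac{\|P_\ell v\|^2}{\|(\wedge^2P_\ell)v'\|}.
\]
This additive functional has bounded increments, and tends to $+\infty$ almost surely by \eqref{contract}. By Kesten's lemma its mean increment is positive under every stationary measure. So there is $\ell_0$ such that $Y_{\ell_0}$ has expectation at least $2$ from every starting point. Otherwise a limit of Ces\`aro means would be a stationary measure with nonpositive mean increment.

By compactness, this expectation is at least $1$ for all symbols near $f$. Azuma's martingale inequality now gives $Y_\ell\ge\ell/(2\ell_0)$ outside an event of probability $Ce^{-c\ell}$, uniformly in the starting point and in these symbols. Let $v'$ run over an orthonormal basis and use $\sigma_1(P)/\sigma_2(P)=\|P\|^2/\|\wedge^2P\|$. Finally take $x$ uniform, so that $X_\ell$ is uniform. Since $\sigma_1(P_\ell)/\sigma_2(P_\ell)$ is the ratio $\sigma_k/\sigma_{k+1}$ for $f_\ell(X_\ell)$, the lemma follows.
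\end{proof}

\subsection{Proof of Proposition \ref{region}}

\emph{Conditions (i) and (ii).} Condition (i) fails only on a countable union of algebraic hypersurfaces. The product of all the minors in (ii) does not depend on the order or scaling of the eigenvectors, so it is holomorphic on $\mathcal U$. To see that it is not identically zero, take $f=\diag(\mu_j)+t(e^{2\pi ix}-1)G$. Then $Z(1)=I+tG'+O(t^2)$, where
\[
G'_{jj'}=G_{jj'}\sum_{l\ge1}\frac{(2\pi i)^l}{l!\,(\alpha^l\mu_j-\mu_{j'})}.
\]
For generic $\mu_j$ the sums with $j\ne j'$ are nonzero, since they are meromorphic functions with poles. So we can choose $G$ such that all minors of $G'$ with disjoint row and column sets are nonzero. The $(I,J)$ minor of $Z(1)$ has leading term $\pm t^{|I\setminus J|}\det G'_{I\setminus J,\,J\setminus I}$. Thus (ii) holds for small $t\ne0$.

Hence (i) and (ii) hold outside a countable union $\mathcal N$ of complex submanifolds of positive codimension. This set is null in $\cP$ and in $\cP_\R$. Its removal from a connected open set leaves a connected dense subset.

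\smallskip
\emph{Full measure.} Write $z=e^{2\pi ix}$ and $\mathcal F(z)=z^df=\sum_ja_jz^{j+d}$. If $f\notin\cP^*$, then $\det\mathcal F$ and its conjugate reciprocal polynomial have a common root. Their resultant in degree $2dp$ is a polynomial in the real and imaginary parts of the coefficients. It is nonzero for the real example $\mathcal F=(2+z^{2d})I$. So almost every symbol lies in $\cP^*$.

For (iii), take $x_*=1/(\alpha^3-1)$ and $M=f_3(x_*)$. If two eigenvalues of $M$ have equal modulus, then the characteristic polynomial of $M\otimes\overline M$ has zero discriminant. Again it suffices to find one real symbol with nonzero discriminant. The orbit of $x_*$ does not contain $-x_*$. So the polynomial $h(t)=\prod_{l=0}^2(1+te^{2\pi i\alpha^lx_*})$ is not real, and, as $h(0)=1$, its argument is not constant near $0$ in $\R$. For $f=\diag(c_j(1+t_jz))$ with real $c_j,t_j$, the eigenvalues $c_j^3h(t_j)$ of $M$ therefore fill an open subset of $\C^p$. A generic choice works. By Lemma \ref{criterion}, almost every symbol is in $\cG$.

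\smallskip
\emph{The components.} For $0\le N\le2dp$, let $\cP_N\subset\cP^*$ be the open set where $\det\mathcal F$ has exactly $N$ roots in $|z|<1$. On a dense subset, $a_d$ is invertible and the block companion matrix of $\mathcal F$ has a basis of eigenvectors
\[
(v_j,z_jv_j,\dots,z_j^{2d-1}v_j),\qquad 1\le j\le2dp.
\]
Conversely, an invertible $a_d$ and pairs $(z_j,v_j)$ making these vectors independent determine $f$ continuously, through $\mathcal F(z_j)v_j=0$. The data with $|z_j|<1$ for $j\le N$ and $|z_j|>1$ for $j>N$ form a connected open set with a proper algebraic subset removed. Hence $\cP_N$ is connected.

The map $f\mapsto(f(0),f(0)^{-1}f)$ identifies $\cP_N$ with $GL_p(\C)\times\{f\in\cP_N:f(0)=I\}$. The matrices $S\diag(\mu_j)S^{-1}$ with $|\mu_1|>\dots>|\mu_p|>0$ form a connected dense open subset of $GL_p(\C)$. So (iii) holds with $x_*=0$ on a connected dense open subset of $\cP_N$. Removing $\mathcal N$, we obtain a connected dense subset of $\cP_N$ contained in $\cG$. Therefore the components of $\cG$ are the sets $\cG\cap\cP_N$.

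\smallskip
\emph{The bound \eqref{seed}.} The set $\cP_N$ contains $\diag(4^{-j}z^{\kappa_j})$, where $|\kappa_j|\le d$ and $\sum_j(\kappa_j+d)=N$. For $f$ near this symbol, $\wedge^kf(x)$ is, up to a scalar factor, close to a diagonal matrix with first entry $1$ and other entries of modulus at most $1/4$. Such matrices preserve a fixed cone around the first axis, and multiply the first coordinate of its vectors by at least $0.9$ in modulus. Their second exterior powers have norm at most $0.3$. For any product of $\ell$ of them, $\sigma_1/\sigma_2\ge(0.81/0.3)^\ell\ge2^\ell$. In particular these symbols lie in $\cG$. \qed

\section{Eigenvalues of block $\alpha$-circulant matrices}\label{sec:eig}

The following setting covers both the grid $\frac1n\Z/\Z$ and the application in Section \ref{sec:gen}.

\begin{definition}
{\rm A \emph{sample} of size $n$ consists of a set $X$ with $n$ elements, a permutation $T$ of $X$ of order at most $n$, and a map $\iota:X\to\T$ such that $\iota(Tx)=\alpha\iota(x)$ with at most one exception. A sequence of samples of strictly increasing sizes is \emph{admissible} if the points $\iota(x)$, $x\in X$, have discrepancy $O(n^{-\kappa})$ for some $\kappa>0$.}
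\end{definition}

We write $\E$ and $\Pb$ for the uniform mean and probability on $X$. For $x\in X$ we put $f_\ell(x)=f(\iota x)f(\iota Tx)\cdots f(\iota T^{\ell-1}x)$, and define $\varphi^k_\ell$ and $\Gamma_\ell$ accordingly. For any $N\ge1$ with $T^N=\mathrm{id}$, let
\[
\Lambda_k(x,f)=\frac1N\log\spr\bigl(\wedge^kf_N(x)\bigr)=\lim_{\ell\to\infty}\frac{\varphi^k_\ell(x)}\ell .
\]
This is constant on the cycles of $T$, and continuous and plurisubharmonic in $f\in\cP^*$.

\begin{theorem}\label{periodic}
Fix an admissible sequence of samples. For almost every symbol $f$ there is $c>0$ such that, for all sufficiently large sizes $n$ and all $k$,
\[
|\E\Lambda_k(\cdot,f)-L_k(f)|\le\exp\bigl(-c(\log n)^{1/7}\bigr).
\]
\end{theorem}

\subsection{Some preparatory results}

Let $K\subset\cG$ be compact. Choose $0<\gamma<\log2$ such that
\begin{equation}\label{ld}
\bigl|\{x\in\T:\Gamma_\ell(x)<4\gamma\ell\}\bigr|\le Ce^{-c\ell}\qquad(f\in K).
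\end{equation}
In particular $\chi_k-\chi_{k+1}\ge4\gamma$ on $K$. Constants may now depend on $K$ and on the admissible sequence, but not on $f\in K$ or on $n$. We omit the superscript $k$ when it is fixed. Given an integer $m\ge1$, put
\[
\psi_j(x)=\varphi_{j+1}(x)-\varphi_j(Tx),\qquad \Psi_\ell=\sum_{t=0}^{\ell-1}\psi_m\circ T^t,
\]
\[
\cB_\ell=\{x:\ \Gamma_j(x)<\gamma j\text{ for some }m\le j\le\ell\}.
\]
Since $f$ and $f^{-1}$ are bounded, $|\psi_j|\le C$ and $|\Gamma_{j+1}-\Gamma_j|\le C$.

The first lemma holds on any sample, and also on $\T$ with $Tx=\alpha x$. It rests on the angle estimate in Raghunathan's proof of the Oseledets theorem \cite{Ra}.

\begin{lemma}\label{local}
For $f\in K$ and all $x$, $\ell$, $m$,
\[
|\varphi_\ell(x)-\Psi_\ell(x)|\le C\bigl(m+\ell e^{-\gamma m}+\#\{1\le t\le\ell:T^tx\in\cB_\ell\}\bigr).
\]
\end{lemma}

\begin{proof}
For $k=p$ the left side is zero. Let $1\le k<p$, and suppose that $Tx\notin\cB_\ell$. Put $M_j=\wedge^kf_j(Tx)$, with leading left singular vector $u_j$. For $m\le j\le\ell$ we have $\sigma_2(M_j)\le e^{-\gamma j}\sigma_1(M_j)$. Therefore
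\[
\psi_j(x)=\log\|(\wedge^kf_1(x))u_j\|+O(e^{-\gamma j}).
\]
Also $M_{j+1}=M_jG$, with $G$ and $G^{-1}$ bounded. So the component of $u_{j+1}$ orthogonal to $u_j$ has norm at most $\sigma_2(M_j)\|G\|/\|M_{j+1}\|\le Ce^{-\gamma j}$. Summing gives $|\psi_j(x)-\psi_m(x)|\le Ce^{-\gamma m}$ for $m\le j\le\ell$. Now use $\varphi_\ell(x)=\sum_{t<\ell}\psi_{\ell-1-t}(T^tx)$.
\end{proof}

Integrate over $\T$, use \eqref{ld}, and let $\ell\to\infty$. This gives
\begin{equation}\label{approx}
\Bigl|L_k(f)-\int_\T\psi_m\Bigr|\le Ce^{-cm}.
\end{equation}
The functions $\varphi_j$, $\psi_j$, $\Gamma_j$ are $e^{Cj}$-Lipschitz on $\T\times K$ for $j\ge1$. Hence $|L_k(f)-L_k(g)|\le Ce^{-cm}+e^{Cm}\|f-g\|$ for all $m$. It follows that $L_k$ is H\"older continuous on $K$, with some exponent $\beta\in(0,1]$.

From now on $n$ is large, and
\[
m=\lfloor(\log n)^{1/7}\rfloor,\qquad b(f)=\Pb(\cB_{n^2}),\qquad
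\delta_\ell(x,f)=\frac{\varphi_\ell(x)}\ell-L_k(f).
\]
Our aim is to show that $b$ is small for most $f$.

\begin{lemma}\label{means}
For $f\in K$ we have $\Pb(\cB_{2m^6})\le Ce^{-cm}$. Moreover, there is $C_0$ such that, for $m^6\le\ell\le n^2$,
\begin{align}
|\E\delta_\ell|&\le C\bigl(b+e^{-cm}+m/\ell\bigr),\label{ma}\\
\E(|\delta_\ell|-C_0/m)_+&\le C\bigl(b+e^{-cm}\bigr),\label{mb}\\
\E(\delta_\ell-C_0/m)_+&\le Ce^{-cm}.\label{mc}
\end{align}
\end{lemma}

\begin{proof}
Let $\Phi$ be a function of $O(m^6)$ consecutive factors, bounded by $C$, whose version on $\T$ is $e^{Cm^6}$-Lipschitz. Its versions at $x\in X$ and at $\iota(x)\in\T$ agree for all but $O(m^6)$ points $x$. Koksma's inequality gives
\begin{equation}\label{transfer}
\Bigl|\E\Phi-\int_\T\Phi\Bigr|\le Cm^6/n+e^{Cm^6}n^{-\kappa}\le e^{-m}.
\end{equation}
Apply this to $\min\{1,(\gamma j+1-\Gamma_j)_+\}$, use \eqref{ld}, and sum over $m\le j\le2m^6$. This proves the first assertion. Lemma \ref{local}, \eqref{approx}, and \eqref{transfer} with $\Phi=\psi_m$ prove \eqref{ma}.

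Let $M=m^5$, and regard $\Psi_M$ on $\T$ as a function of the base $\alpha$ digits of $x$. Changing the $j$-th digit changes it by at most
\[
c_j=\sum_{t<\min(j,M)}\min\{C,e^{Cm}\alpha^{t-j+1}\}.
\]
Here $c_j\le Cm$ and $\sum_jc_j^2\le CMm^2$. By bounded differences, $\Psi_M/M$ is within $1/m$ of $\int_\T\psi_m$ outside a set of measure $2e^{-cm}$. With \eqref{approx} and \eqref{transfer} we get
\[
\E\bigl(|\Psi_M/M-L_k|-2/m\bigr)_+\le Ce^{-cm}.
\]
Split $\Psi_\ell$ into blocks of length $M$ and a remainder of length less than $M\le\ell/m$. Lemma \ref{local} then yields
\[
\E(|\delta_\ell|-C_0/m)_+\le C\bigl(\Pb(\cB_\ell)+e^{-cm}\bigr).
\]
This proves \eqref{mb}, and also \eqref{mc} for $\ell\le2m^6$. A larger $\ell$ is a sum of integers in $[m^6,2m^6]$, so \eqref{mc} follows from the subadditivity of $\varphi_\ell$.
\end{proof}

\subsection{Continuation in the space of symbols}

By \eqref{mb}, a rough separation of singular values at all scales forces an accuracy of order $1/m$ in the growth rate. Cartan's estimate turns this accuracy on one disc into rough separation on a larger disc. These two steps can then be repeated.

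Let one complex coordinate $z$ of $f$ vary, the others being fixed. Let $\tau_k$ be the Riesz measure of the subharmonic function $z\mapsto L_k$, and put $\tau=\sum_k\tau_k$.

\begin{lemma}\label{double}
Let $B$ be a disc in this complex line, with $8B\subset K$ and $\tau(8B)\le1/m$. Then
\[
\av_{2B}b\le Cm^8\bigl(\av_Bb+e^{-cm}\bigr),
\]
with constants independent of the line and of $B$.
\end{lemma}

\begin{proof}
Let $r$ be the radius of $B$. Fix $k$ and $\ell\in[m^6,n^2]$, and put
\[
V(z)=\int_{8B}\log\frac{|z-\zeta|}{16r}\,d\tau_k(\zeta).
\]
On $8B$ the function $V$ is subharmonic and nonpositive, and $L_k-V$ is harmonic. Also $\av_BV\ge-C/m$. So for each $x\in X$ the function $h_x=\delta_\ell(x,\cdot)+V$ is subharmonic on $8B$. Define
\[
e(x)=\av_{8B}(\delta_\ell-C_0/m)_++\av_B(|\delta_\ell|-C_0/m)_+ .
\]
By \eqref{mb}, \eqref{mc} and Markov's inequality,
\[
\Pb(e>1/m)\le Cm\bigl(\av_Bb+e^{-cm}\bigr).
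\]

Suppose that $e(x)\le1/m$. The sub-mean inequality gives $h_x\le C/m$ on $4B$, while $\av_Bh_x\ge-C/m$. Apply Cartan's estimate, rescaled to $B$ and with $H=cm$, to $h_x-C/m$ and to $V$. Outside a subset of $2B$ of relative area $Ce^{-cm}$, both $|h_x|$ and $|V|$ are at most $\gamma/4$. There $|\delta_\ell|\le\gamma/2$. Consequently
\begin{equation}\label{onescale}
\av_{2B}\Pb(|\delta_\ell|>\gamma/2)\le Cm\bigl(\av_Bb+e^{-cm}\bigr).
\end{equation}

If $|\delta^k_\ell|\le\gamma/2$ for all $k$, then $\Gamma_\ell\ge(4\gamma-2\gamma)\ell$. This implies $\Gamma_j\ge\gamma j$ for $\ell\le j\le(1+c)\ell$. The range $[m^6,n^2]$ is covered by $O(\log n)=O(m^7)$ such intervals. Sum \eqref{onescale} over these intervals and over $k$. The remaining range $[m,m^6]$ is covered by the first assertion of Lemma \ref{means}.
\end{proof}

The next lemma shows that few enough discs are needed for the factors $Cm^8$ to be harmless.

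\begin{lemma}\label{chain}
Let $\Delta'\subset\Delta$ be discs in the complex line, with $2\Delta\subset K$. Then
\[
\int_\Delta b\le\exp\bigl(C\sqrt m\log^2m\bigr)\Bigl(\int_{\Delta'}b+e^{-cm}\Bigr).
\]
The constants may depend on the two radii, but not on the line.
\end{lemma}

\begin{proof}
Let $r_0$ be a quarter of the radius of $\Delta'$. For $z\in\Delta$, let $\rho(z)$ be the largest $r\le r_0$ such that $\tau\{|\zeta-z|<r\}\le1/m$. This function is $1$-Lipschitz. H\"older continuity of the $L_k$ and Jensen's formula give $\tau\{|\zeta-z|<r\}\le Cr^\beta$ and $\tau(\frac32\Delta)\le C$. Hence $\rho\ge\rho_0:=m^{-C}$.

If $\rho(z)<r_0$, then the closed disc of radius $\rho(z)$ about $z$ has mass at least $1/m$. Thus in all cases
\[
\frac1{\rho(z)^2}\le\frac1{r_0^2}+m\int_{\frac32\Delta}\frac{d\tau(\zeta)}{\max(|z-\zeta|,\rho_0)^2}.
\]
Integration gives $\int_\Delta\rho^{-2}\le Cm\log m$.

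Fix $z_1\in\Delta$, and let $dA$ denote area. In polar coordinates about $z_1$,
\[
\int_\Delta\Bigl(\int_{[z_1,z]}\frac{ds}\rho\Bigr)dA(z)
\le C\int_\Delta\frac{dA(z)}{|z-z_1|\,\rho(z)}\le C\sqrt m\log m .
\]
In the last step, the region $|z-z_1|\le\rho_0$ contributes $O(1)$, and the rest is bounded by the Cauchy--Schwarz inequality. Adding these bounds for two points, we see that any two points of $\Delta$ are joined by a broken line in $\Delta$ with $\int ds/\rho\le C\sqrt m\log m$.

Let $B(z)$ be the disc of radius $\rho(z)/8$ about $z$. If $|z'-z|\le\rho(z)/16$, then $B(z')\subset2B(z)$ and the two radii are comparable. By Lemma \ref{double}, moving from $z$ to $z'$ multiplies $\av_{B(z)}b+e^{-cm}$ by at most $Cm^8$. Every point of $\Delta$ is reached from the centre of $\Delta'$ in $O(\sqrt m\log m)$ such moves. At that centre, $\av_{B(z)}b\le m^C\int_{\Delta'}b$. Finally, $\Delta$ is covered by $m^C$ of the discs $B(z)$.
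\end{proof}

\begin{proof}[Proof of Theorem \ref{periodic}]
By Proposition \ref{region} it suffices to work near a given $f^0\in\cG$. The same proposition provides open polydiscs $\Pi_0,\dots,\Pi_J$ such that consecutive ones intersect, $\Pi_J$ is centred at $f^0$, and \eqref{seed} holds on $\Pi_0$ for arbitrary products. We choose them so that the union $K$ of the closures of the $2\Pi_j$ lies in $\cG$.

Since $\gamma<\log2$, we have $b=0$ on $\Pi_0$. Take a small polydisc in $\Pi_{j-1}\cap\Pi_j$, and enlarge its factors one at a time to those of $\Pi_j$. Lemma \ref{chain} and Fubini's theorem control each enlargement. After $\nu J$ enlargements,
\begin{equation}\label{bsmall}
\int_{\Pi_J}b\le\exp\bigl(C\sqrt m\log^2m\bigr)e^{-cm}\le e^{-c'm}.
\end{equation}

We next pass from norms to spectral radii. For a $q\times q$ matrix $M$, the Cayley--Hamilton theorem gives $\|M^q\|\le2^q\spr(M)\|M\|^{q-1}$. Choose $N\in[n,2n]$ with $T^N=\mathrm{id}$, so that $f_{qN}=(f_N)^q$. With $q=\binom pk$ we get
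\[
q\delta_{qN}-(q-1)\delta_N-C/N\le\Lambda_k-L_k\le\delta_N .
\]
Put $u_n(f)=\E\Lambda_k(\cdot,f)$. By \eqref{ma} and \eqref{bsmall},
\[
\int_{\Pi_J}|u_n-L_k|\le\varepsilon:=e^{-cm}.
\]

This bound is not summable in $n$, so we use plurisubharmonicity once more. Cover $\frac12\Pi_J$ by polydiscs $Q$ of radius $r=\varepsilon^{1/(2\nu+1)}$, with bounded overlap. In the real case, cover its real points by such polydiscs with real centres. If $L_Q$ is the value of $L_k$ at the centre of $Q$, then
\[
\av_{8Q}|u_n-L_Q|\le C(\varepsilon r^{-2\nu}+r^\beta)\le Cr^\beta .
\]
So, for a suitable $C$, the plurisubharmonic function $h=u_n-L_Q-Cr^\beta$ is nonpositive on $4Q$. It is at least $-C'r^\beta$ at some point of $Q$.

Starting at that point, apply Cartan's estimate with $H=(\log n)^2$ to one coordinate after another. By Fubini's theorem, $h\ge-C'H^\nu r^\beta$ on $Q$ outside a set of relative measure $Ce^{-cH}$. The same holds on $Q\cap\R^\nu$, using length instead of area in each coordinate. Now $H^\nu r^\beta\le e^{-c''m}$ and $\sum_ne^{-c(\log n)^2}<\infty$. The Borel--Cantelli lemma completes the proof.
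\end{proof}

\subsection{The eigenvalue distribution}

\begin{proof}[Proof of Theorem \ref{main}]
For $n$ coprime to $\alpha$, the sets $X=\frac1n\Z/\Z$ with $Tx=\alpha x$ form an admissible sequence. Let $f\in\cG$ satisfy the conclusion of Theorem \ref{periodic}. This holds for almost every symbol, and the exponents of $f$ are distinct.

By subadditivity, $\Lambda_k(x,f)$ is at most the mean of $\varphi^k_\ell/\ell$ over the cycle of $x$. So \eqref{mc} with $\ell=m^6$ gives $\E(\Lambda_k-L_k)_+\le C/m$. Since also $\E(\Lambda_k-L_k)\to0$, we conclude that
\[
\E|\Lambda_k-L_k|\longrightarrow0,\qquad 0\le k\le p .
\]
By Lemma \ref{cycles}, a cycle of length $r$ contributes the vertices of $p$ regular $r$-gons centred at $0$, with radii $\exp(\Lambda_k-\Lambda_{k-1})$. For fixed $R$, at most $\alpha^{R+1}$ points lie on cycles of length at most $R$. All eigenvalues are bounded by $\max_x\|f(x)\|$. Uniform continuity of $F$ on bounded sets now gives \eqref{law} for $n=n'$.

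For general $n$, Lemma \ref{cycles} shows that the error in \eqref{law} is $n'/n$ times the error at order $n'$. The latter is bounded and tends to zero as $n'\to\infty$. So the product tends to zero as $n\to\infty$.
\end{proof}

\section{An example of exceptional symbols}\label{sec:example}

The distribution law can fail for real symbols with determinant one and distinct exponents. A similar phenomenon for random products is described in \cite{GK}.

\begin{proposition}
Let $\alpha\ge2$ and
\[
f^E(x)=\begin{bmatrix}E-8\cos2\pi x&-1\\1&0\end{bmatrix}.
\]
Then $\chi_1=-\chi_2\ge\log4$ for every real $E$. For a residual set of $E\in[6,10]$, formula \eqref{law} fails along integers coprime to $\alpha$.
\end{proposition}

\begin{proof}
We first use Herman's argument \cite{He}. The matrix polynomial $\mathcal F(z)=zf^E$ has $\mathcal F(0)=\diag(-4,0)$. The sub-mean inequality for $\log\|\mathcal F(z)\mathcal F(z^\alpha)\cdots\mathcal F(z^{\alpha^{\ell-1}})\|$ gives $\chi_1\ge\log4$. Also $\chi_1+\chi_2=0$. So the limit in \eqref{law} has no mass in $\frac14<|\lambda|<4$.

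Let $n$ run through the powers of an odd prime not dividing $\alpha$. The order $r_n$ of $\alpha$ modulo $n$ is then at least $cn$. Consider the periodic Schr\"odinger operator on $\ell^2(\Z)$ given by
\[
(H_nu)_t=u_{t+1}+u_{t-1}+8\cos(2\pi\alpha^t/n)\,u_t,
\]
with powers of $\alpha$ taken modulo $n$. For $E$ in its spectrum, Floquet theory shows that both eigenvalues of $f^E_{r_n}(1/n)$ have modulus one. So the spectrum lies in the open set
\[
U_n=\{E\in\R:\ \spr(f^E_{r_n}(1/n))<2^{r_n}\}.
\]
For $0\le t\le\frac12\log_\alpha n$ the potential is $8+o(1)$. Plane waves restricted to this range show that every point of $[6,10]$ is at distance $o(1)$ from the spectrum of $H_n$. By Baire's theorem, a residual set of $E\in[6,10]$ lies in infinitely many $U_n$. For these $E$ and $n$, Lemma \ref{cycles} gives $2r_n\ge2cn$ eigenvalues in $\frac12<|\lambda|<2$.
\end{proof}

\section{Generalizations}\label{sec:gen}

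The Furstenberg--Kesten theorem fixes the symbol and discards a null set of points. Theorem \ref{periodic} allows us to prescribe the point instead.

\begin{theorem}
Let $x\in\T$, and suppose that the discrepancy of $x,\alpha x,\dots,\alpha^{n-1}x$ is $O(n^{-\kappa})$ for some $\kappa>0$. Then, for almost every symbol $f$ and all $1\le k\le p$,
\[
\lim_{n\to\infty}\frac1n\log\sigma_k(f_n(x))
=\lim_{n\to\infty}\frac1n\log|\lambda_k(f_n(x))|=\chi_k(f).
\]
The eigenvalues are ordered by decreasing modulus, and the null set may depend on $x$.
\end{theorem}

\begin{proof}
Take $X=\Z/n\Z$, $Tt=t+1$, and $\iota(t)=\alpha^tx$ for $0\le t<n$. These samples are admissible. There is only one cycle, so $\E\Lambda_k=\frac1n\log\spr(\wedge^kf_n(x))$. Theorem \ref{periodic} gives the assertion for eigenvalues, and hence $\liminf\varphi^k_n(x)/n\ge L_k$.

For the reverse inequality, cut the product into blocks of length $\ell=m^6$ and average over the $\ell$ possible offsets. This gives $\varphi^k_n(x)/n\le\E\varphi^k_\ell/\ell+C\ell/n$, which is at most $L_k+o(1)$ by \eqref{mc}.
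\end{proof}

\section{Conclusions and future work}\label{sec:fin}

For almost every banded symbol we have found the eigenvalue distribution of one-level block $\alpha$-circulants, with no restriction on the arithmetic of $n$, and we have shown that exceptional symbols exist. The proof does not identify the exceptional set. In particular, it does not decide whether \eqref{law} holds for every symbol in $\cG$ with algebraic coefficients. The multilevel case also remains open. There the determinant of the symbol can vanish on the torus in a stable way, so the bounds on $f^{-1}$ used above would need a substitute.

\end{document}
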